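# Minimax Rates for Demand Untruncation Under Rank-Based Choice and Random Stockouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately lost demand can be recovered from sales and availability data when customers follow an arbitrary rank-based choice model and no purchases go unrecorded. There are $n$ products and $T$ periods, demand is time homogeneous, and availability is exogenous. We give an estimator whose worst-case error for the arrival rate is within a factor 64 of optimal for every sequence of offer sets. We then evaluate this error.

Suppose that products stock out independently given an unobserved common level, with probabilities analytic in that level, and that the level has a density bounded below on $[a,b]\subset(0,1)$. Up to logarithms, the estimator's error is at most $T^{-\omega/2}$ for the arrival rate and $(n/T)^{\omega/2}$ for the vector of first-choice demands, where $\omega\in(0,1)$ is an explicit harmonic measure. These rates are optimal if the level stays in $[a,b]$ and polylogarithmically many products stock out with probability equal to it. If instead products stock out independently with a constant probability $q$, accuracy $\varepsilon$ takes $(n/D)^{(1+o(1))D}$ periods, where $D=\log_q\varepsilon\to\infty$ and $D=o(n)$. Finally, for statistically identical products and $T$ polynomial in $n$, we give an explicit range of unseen stockout levels at which choices can be predicted, assortment by assortment, at the optimal rate $(n/T)^{1/4}$ up to logarithms.

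*Keywords:* demand untruncation; random utility models; primary demand; minimax rates; extrapolation

## 1. Introduction

Sales differ from demand whenever products are unavailable. Some customers leave without a trace, and others buy a substitute. Demand untruncation undoes both effects. Its goal is to estimate what would have sold had everything been available, and this estimate is the starting point for stocking and capacity control decisions.

Most untruncation methods rely on a parametric choice model. Van Ryzin and Vulcano (2015) proposed to dispense with it. Their market discovery algorithm jointly estimates an arrival rate and a distribution over preference lists, and it requires no market share information. Their consistency result, however, concerns uncensored data and offer sets that recur. Untruncation concerns censored data and the full assortment, which may never be offered. With 300 products, each independently missing 8% of the time, the shelf is full less than once in $10^{10}$ periods.

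This leaves a basic question. Can sales data reveal lost demand without a functional form, and how much data does that take? We give four answers.

First, for the arrival rate the question has a solution for every data set. The best achievable worst-case error equals, within a factor 64, the value of a convex program built from the observed offer sets (Theorem 1).

Second, variation in the overall *level* of stockouts makes untruncation possible at a polynomial rate. When an unobserved common level ranges over $[a,b]$ and drives stockouts through analytic links, the error is at most $T^{-\omega/2}$ up to logarithms, with $\omega$ a ratio of elliptic integrals. The estimator needs no knowledge of the availability process. No availability policy, even an adaptive one, that keeps the fraction of missing products in $[a,b]$ has a better exponent (Theorem 2).

Third, variation in *which* products are missing is not enough. Under independent stockouts at a constant rate, every offer set has positive probability, so the arrival rate is identified. Yet no sample size polynomial in $n$ drives the worst-case error to zero. We find the logarithm of the required sample size to first order (Theorem 3).

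Fourth, rank-based models extrapolate. Under the common-level model, any fitted market with Hellinger error $\delta$ has error at most $\delta^{u}$, up to a logarithm, at an unseen stockout level. The exponent $u$ is again a harmonic measure and is sharp (Proposition 2). For identical products and polynomially many periods, there is also an explicit range of unseen levels at which extrapolation costs only logarithmic factors (Theorem 4).

We review related work in §2 and set up the model in §3. The estimator is in §4 and its rates are in §5. We treat prediction at new stockout levels in §6 and conclude in §7. All proofs are in the appendix.

## 2. Literature Review

Untruncation under parametric choice was studied by Talluri and van Ryzin (2004), Vulcano et al. (2012), and Newman et al. (2014), among others. Xiong et al. (2026) use an auxiliary predictor of no purchases. For rank-based models, Farias et al. (2013) compute worst-case revenues compatible with the data, and Costa et al. (2026) develop the column generation approach of van Ryzin and Vulcano (2015). Scheid et al. (2026) carry out inference on counterfactual bounds for a fixed collection of offer sets. We know of no earlier minimax rates for the arrival rate or primary demand in the unrestricted rank-based model.

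Chierichetti et al. (2024) show that exact choice probabilities on all sets of size $O(\sqrt n)$ approximately determine a random utility model, and that this size is necessary. Their result parallels the approximate inclusion–exclusion of Linial and Nisan (1990). We observe one noisy choice per period, from offer sets that we do not select.

Our tools have precedents. The near optimality of linear estimators on convex sets, proved by duality, is due to Donoho (1994) and Juditsky and Nemirovski (2009). Moitra and Saks (2013) and Polyanskiy et al. (2017) evaluate such programs by complex analysis for population recovery, and the latter paper is the closest to ours in method. Harmonic measure is known to govern noisy analytic continuation (Trefethen 2020), and it gives minimax rates for analytic treatment effects in the preprint *Extrapolation Beyond Overlap* (2026). Cortez et al. (2022) extrapolate in a treatment probability under network interference. Feldman and Kothari (2014) exploit the small Fourier $\ell_1$ norm of coverage functions, a property we use in Theorem 4.

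We make no smoothness assumption on demand. Analyticity comes from the structure of preference lists and from the availability process.

## 3. Problem Description

### 3.1. Model Basics

The products are $\mathcal N=\{1,\dots,n\}$, with $n\ge2$, and there are $T\ge2$ periods. A *type* is a list $\sigma=(\sigma_1,\dots,\sigma_\ell)$ of distinct products, with $0\le \ell\le n$. A *market* is a probability mass function $x$ on types.

In period $t$, the products in a set $M_t\subseteq\mathcal N$ are missing. A type is drawn independently from $x$ and buys the first product on its list that is not in $M_t$. We observe $M_t$ and the product sold, $j_t$, with $j_t=0$ if there is no sale. We write $P_x(j\mid M)$ for the probability of outcome $j$.

The empty list represents a period without an arrival, so the *arrival rate* is $\lambda=1-x_\varnothing$. This is the censored model of van Ryzin and Vulcano (2015, §6) with $\lambda$ absorbed into $x$. As in their model, a visitor who would buy nothing from the full assortment does not count as an arrival.

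Unless we say otherwise, availability is *exogenous*: the sequence $(M_t)$ is independent of the customers.

### 3.2. Formulation of the Untruncation Problem

Partition the products into nonempty categories $\mathcal N_1,\dots,\mathcal N_c$. The *primary demand* for category $k$ is
$$d_k(x)=\sum_{j\in\mathcal N_k}P_x(j\mid\varnothing).$$
For $c=1$ this is $\lambda$, and for $c=n$ it is the vector of first-choice demands. The minimax error under a given availability process is
$$\mathcal R_c=\inf_{\hat d}\ \sup_x\ \mathbb E\|\hat d-d(x)\|_1 .$$

Throughout, $C$ denotes a positive constant that may change from line to line. It may depend on fixed parameters of the availability process and of the statement at hand, but never on $n$, $T$, $c$, or $x$.

## 4. Estimation Procedure

### 4.1. Balancing Weights

Given weights $w\in\mathbb R^T$, we estimate primary demand by weighted sales:
$$\hat d_k=\sum_t w_t\,\mathbf 1\{j_t\in\mathcal N_k\}. \tag{1}$$
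The weighted data should look like a full shelf. We measure the failure of this on a set $A\subseteq\mathcal N$ by
$$\beta_w(A)=\sum_t w_t\mathbf 1\{A\subseteq M_t\}-\mathbf 1\{A=\varnothing\}.$$
For a type $\sigma$, let $A_r=\{\sigma_1,\dots,\sigma_r\}$ and $A_0=\varnothing$. Define
$$\operatorname{Bias}(w)=\max_\sigma\sum_{k=1}^c\Big|\sum_{r:\,\sigma_r\in\mathcal N_k}\big(\beta_w(A_{r-1})-\beta_w(A_r)\big)\Big|.$$
The *balancing estimator* is (1) with weights that solve the convex program
$$U=\min_w\big\{\operatorname{Bias}(w)+\sqrt c\,\|w\|_2\big\}. \tag{2}$$

**Illustrative Example.** Suppose one product is missing in half of the periods and two are missing in the other half, spread evenly over products and pairs. Give these periods weights $4/T$ and $-2/T$, respectively. Then $\beta_w$ vanishes except on pairs, where it equals $-2/(n(n-1))$. For $c=1$ we get $U\le 2/(n(n-1))+\sqrt{10/T}$, although the shelf is never full.

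### 4.2. Optimality for Every History

**Theorem 1.** *Fix any sets $M_1,\dots,M_T$. For every market, the balancing estimator satisfies $\mathbb E\|\hat d-d\|_1\le U$ and*
$$\mathbb P\big(\|\hat d-d\|_1>U+s\|w\|_2\big)\le e^{-s^2/2}\qquad\text{for all } s>0.$$
*For the arrival rate ($c=1$), we have $U/64\le\mathcal R_1\le U$.*

Thus the quality of a data set for untruncation can be certified before looking at a single sale. For $c=1$ the estimator uses only whether a sale occurred. In the worst case, knowing which product was sold helps by at most a constant factor.

### 4.3. Implementation

Evaluating $\operatorname{Bias}(w)$ is a search for the worst type. Program (2) can therefore be solved by adding one type at a time, as in market discovery. We do not claim that this search is tractable in general.

The search disappears when products are statistically identical. Let $(m)_r$ be the falling factorial and let $\psi_r(m)=(m)_{r-1}(n-m)/(n)_r$. The *pooled estimator* is (1) with weights that minimize
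$$\sum_{r=1}^n\Big|\sum_t w_t\psi_r(|M_t|)-\mathbf 1\{r=1\}\Big|+\sqrt c\,\|w\|_2 . \tag{3}$$
Periods with equal $|M_t|$ can be given equal weights. Hence (3) is a second-order cone program of size $O(n)$, solvable in polynomial time.

## 5. Rates of Untruncation

### 5.1. A Varying Stockout Level

**Assumption 1.** The levels $\theta_t\in[0,1)$ are unobserved and i.i.d. Their law $\pi$ has a density bounded below on an interval $[a,b]$ with $0<a<b<1$. Given $\theta_t$, products are missing independently, product $i$ with probability $q_i(\theta_t)$. Each $q_i$ extends analytically to the unit disk, with $|q_i|\le1$ and $q_i(0)=0$.

Products may differ. For example, the proportional, logistic, and proportional hazard links
$$\gamma_i\theta,\qquad \frac{\gamma_i\theta}{1-(1-\gamma_i)\theta},\qquad 1-(1-\theta)^{\gamma_i},\qquad 0<\gamma_i\le1,$$
all qualify and may be mixed freely.

Let $u(z)=u(z;a,b)$ be the *harmonic measure* of the slit $[a,b]$ in the unit disk. It equals 1 on the slit, equals 0 on the unit circle, and is harmonic in between. Put $\omega=u(0)$. With $\alpha=\frac{1+a}{1-a}$ and $\gamma=\frac{1+b}{1-b}$, the appendix shows that
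$$\omega=\frac{\Phi(1)}{\Phi(\alpha)},\qquad\text{where}\quad \Phi(y)=\int_0^y\frac{dt}{\sqrt{(\alpha^2-t^2)(\gamma^2-t^2)}}. \tag{4}$$

**Theorem 2.** *Let $T\ge c$.*

*(i) Under Assumption 1, the balancing estimator satisfies, for every market,*
$$\mathbb E\|\hat d-d\|_1\le C(\log T)^{3/2}(\log n)^{1/2}\,(c/T)^{\omega/2}.$$

*(ii) The lower bound*
$$\mathcal R_c\ge\frac{(c/T)^{\omega/2}}{C\log^5T}$$
*holds in each of the following cases:*

- *(a) The sets $M_t$ are chosen by any policy, possibly adaptive, that keeps $|M_t|/n$ in $[a,b]$.*
- *(b) Assumption 1 holds, $\pi$ is supported on $[a,b]$, and at least $C\log^3T$ products have $q_i(\theta)=\theta$.*

In case (b), accuracy $\varepsilon$ therefore takes $c\,\varepsilon^{-2/\omega}$ periods, up to logarithms. The estimator achieves this without knowing $a$, $b$, $\pi$, or the links $q_i$.

### 5.2. A Constant Stockout Level

**Assumption 2.** Products are missing independently across products and periods. Product $i$ is missing with probability $q_i\le q$, where $q\in(0,1)$ is fixed, and at least a fixed positive fraction of the products have $q_i=q$.

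**Theorem 3.** *Under Assumption 2, let $T^*(\varepsilon)$ be the least $T$ with $\mathcal R_c\le\varepsilon$, and let $D=\log(1/\varepsilon)/\log(1/q)$. If $D\to\infty$ and $D/n\to0$, then, uniformly in $c$,*
$$\log T^*(\varepsilon)=(1+o(1))\,D\log(n/D).$$
*The balancing estimator attains the upper bound. Moreover, for every fixed $\kappa$, the error $\mathcal R_c$ is bounded away from zero as $n\to\infty$ with $T\le n^\kappa$.*

**Proposition 1.** *If $q_i$ does not depend on $i$, the pooled estimator also satisfies the upper bounds of Theorems 2 and 3.*

### 5.3. Numerical Examples

Table 1 evaluates (4). As $b\to1$, the exponent tends to $\frac2\pi\arcsin\frac{1-a}{1+a}$. For comparison, the usual parametric sample size is of order $\varepsilon^{-2}$.

**Table 1. Exponents for Several Ranges of the Stockout Level**

| Range $[a,b]$ | $\omega$ | Sample size exponent $2/\omega$ |
|---|---|---|
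| 4% to 12% | 0.66 | 3.0 |
| 7% to 9% | 0.48 | 4.2 |
| 12% to 36% | 0.54 | 3.7 |
| 40% to 60% | 0.26 | 7.8 |
| 50% to nearly 100% | 0.22 | 9.2 |

The first two rows have the same midpoint. A level fixed at that midpoint falls under Theorem 3, where no bound polynomial in $n$ and $1/\varepsilon$ holds.

## 6. Extension: Predicting Choices at a New Stockout Level

A firm that plans to change its service level needs predictions for the individual assortments it will then face. Under Assumption 1, write $\mathbb E_z$ for the expectation over $M$ when the level equals $z$, and $\mathbb E$ for the expectation when the level is drawn from $\pi$.

Our first result applies to any fitted rank-based model, including the output of market discovery.

**Proposition 2.** *Let Assumption 1 hold, let $z\in[0,1)\setminus[a,b]$, and let $0<\delta\le1$. If two markets satisfy*
$$\mathbb E\sum_{j=1}^n\Big(\sqrt{P_x(j\mid M)}-\sqrt{P_{x'}(j\mid M)}\Big)^2\le\delta^2,$$
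*then*
$$\mathbb E_z\sum_{j=1}^n\big|P_x(j\mid M)-P_{x'}(j\mid M)\big|\le C\,\delta^{u(z)}\log(e/\delta).$$
*Suppose further that $q_i(\theta)=\theta$ for all $i$ and that $\pi$ is supported on $[a,b]$. Then for each $\delta$ and all large $n$, some pair of markets satisfies the hypothesis and has left side at least $\delta^{u(z)}/(C\log^5(e/\delta))$.*

This suggests that extrapolation always worsens the exponent. For a suitable estimator it does not. Define
$$\mathcal Q(z)=\inf_{\hat P}\ \sup_x\ \mathbb E\,\mathbb E_z\sum_{j=1}^n\big|\hat P(j\mid M)-P_x(j\mid M)\big|,$$
where the outer expectation is over the data and $\hat P$ may use $\pi$.

**Theorem 4.** *Let Assumption 1 hold, with $q_i(\theta)=\theta$ for all $i$ and $\pi$ supported on $[a,b]$. Fix $z\in(0,1)$ and $\kappa\ge1$. Let $n$ be large and $n\le T\le n^\kappa$.*

*(i) We have $\mathcal Q(z)\ge (n/T)^{1/4}/C$. This includes the levels $z\in[a,b]$.*

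*(ii) If $z\notin[a,b]$, then $\mathcal Q(z)\ge(n/T)^{u(z)/2}/(C\log^5n)$.*

*(iii) Let $z\notin[a,b]$. Put $v=\min\{a(1-a),b(1-b)\}$ and $R=1-z(1-z)/\sqrt v$. If $R>\max\{b,z\}$ and $u(z/R;a/R,b/R)\ge1/2$, then*
$$\mathcal Q(z)\le C(\log n)^{5/4}(n/T)^{1/4}.$$

Under the condition in (iii), prediction at an unseen level is, up to logarithms, at least as accurate as the best possible prediction at an observed one.

As $z\to0$ we have $R\to1$, so $\omega=1/2$ is a threshold. If $\omega>1/2$, all sufficiently small $z>0$ have exponent $1/4$. If $\omega<1/2$, none of them does. For the first row of Table 1, condition (iii) holds for every $z\in(0,0.04)$, because there $R>0.8$ and $u(0;0.05,0.15)\approx0.64$.

## 7. Conclusions

Lost demand can be recovered without a parametric choice model. In the availability models studied here, its cost is set by how much the overall stockout level varies. A varying level gives polynomial rates with an explicit exponent. A constant level does not, however many different assortments it produces.

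Our upper bounds require time-homogeneous demand and exogenous availability, so they do not cover stockouts that are correlated with demand. Two questions remain open. One is whether Theorem 2(i) can be attained in polynomial time when the links differ and are unknown. The other is the exact exponent of $\mathcal Q(z)$ when the condition in Theorem 4(iii) fails.

## Appendix. Proofs

### A.1. A Family of Hard Markets

For a real vector $y=(y_A)_{A\subseteq\mathcal N}$, let $h_y(M)=\sum_{A\subseteq M}y_A$.

**Lemma 1.** *Let $y^1,\dots,y^m$ satisfy $\sum_l\|y^l\|_1\le1$, and write $h_l=h_{y^l}$. There are markets $x^\tau$, indexed by $\tau\in\{\pm1\}^{c\times m}$, such that for $j\in\mathcal N_k$,*
$$P_{x^\tau}(j\mid M)=P^0(j\mid M)+\frac{\mathbf 1\{j\notin M\}}{4c|\mathcal N_k|}\sum_l\tau_{kl}h_l(M), \tag{5}$$
*where $P^0$ does not depend on $\tau$.*

*Suppose that $\mathbb E\sum_th_l(M_t)^2\le c/4$ for every $l$ and $\tau$, under a possibly adaptive availability policy. Then, for uniformly random $\tau$, every estimator of $\tau_{kl}$ errs with probability at least $1/4$. If $m=1$, it follows that $\mathcal R_c\ge|y^1_\varnothing|/16$.*

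*Proof.* Draw a category $k$ uniformly and a product $J$ uniformly from $\mathcal N_k$. Then form a list as follows.

- With probability $1/4$, take the list $(J)$.
- With probability $|y_A^l|/2$, for each $l$ and $A$, list $A$ in increasing order. Append $J$ if $J\notin A$ and $\tau_{kl}y_A^l>0$.
- With the remaining probability, which is at least $1/4$, take the empty list.

An appended product is bought exactly when $A\subseteq M$ and $J\notin M$. Since $|y|\mathbf 1\{\tau y>0\}=(|y|+\tau y)/2$, we obtain (5).

Flipping $\tau_{kl}$ changes the probability of each available $j\in\mathcal N_k$ by $|h_l|/(2c|\mathcal N_k|)$, and that probability is at least $1/(4c|\mathcal N_k|)$. It changes the no-sale probability, which is at least $1/4$, by at most $|h_l|/(2c)$. Nothing else changes. The $\chi^2$ divergence in one period is thus at most
$$h_l^2/c+h_l^2/c^2\le 2h_l^2/c. \tag{6}$$
By the chain rule, the Kullback–Leibler divergence of the whole sample is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Any test therefore errs with probability at least $1/4$.

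If $m=1$, the two possible values of $d_k$ differ by $|y^1_\varnothing|/(2c)$. Rounding $\hat d_k$ to the nearer value gives a test, so the average error in coordinate $k$ is at least $|y^1_\varnothing|/(16c)$. Sum over $k$. ∎

We will obtain $y$ from a power series $f(z)=\sum_rf_rz^r$ with real coefficients and $\|f\|_W:=\sum_r|f_r|\le1$. For a nonempty $G\subseteq\mathcal N$, let
$$y_A=\sum_rf_r\,\mathbb P(r\text{ independent uniform draws from }G\text{ form the set }A).$$
Then
$$\|y\|_1\le1,\qquad y_\varnothing=f(0),\qquad h_y(M)=f\big(|M\cap G|/|G|\big). \tag{7}$$

### A.2. Proof of Theorem 1

Type $\sigma$ buys $\sigma_r$ in period $t$ exactly when $\mathbf 1\{A_{r-1}\subseteq M_t\}-\mathbf 1\{A_r\subseteq M_t\}=1$. Its weighted purchases of $\sigma_r$, minus $\mathbf 1\{r=1\}$, therefore equal $\beta_w(A_{r-1})-\beta_w(A_r)$. Averaging over types gives $\|\mathbb E\hat d-d\|_1\le\operatorname{Bias}(w)$.

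By independence and Cauchy–Schwarz,
$$\mathbb E\|\hat d-\mathbb E\hat d\|_1\le\sum_k\Big(\sum_tw_t^2\,\mathbb P(j_t\in\mathcal N_k)\Big)^{1/2}\le\sqrt c\,\|w\|_2 .$$
Changing $j_t$ moves $\hat d$ by at most $2|w_t|$ in $\ell_1$. McDiarmid's inequality gives the tail bound.

For $c=1$, the sum in $\operatorname{Bias}(w)$ telescopes. Hence $U\le2V$, where
$$V=\min_w\Big\{\max_A|\beta_w(A)|+\|w\|_2\Big\}.$$
Write $\max_A|\beta_w(A)|=\max_{\|y\|_1\le1}\{y_\varnothing-\sum_tw_th_y(M_t)\}$. The minimax theorem gives
$$V=\max\Big\{y_\varnothing:\ \|y\|_1\le1,\ \sum_th_y(M_t)^2\le1\Big\}.$$
Lemma 1, applied to half of a maximizer, gives $\mathcal R_1\ge V/32\ge U/64$. ∎

### A.3. Bounding the Value of the Program

The value $U$ is bounded by the objective at any weights, including weights that depend on unobserved quantities.

**Lemma 2.** *Let $(Z_t,M_t)$ be i.i.d. with $\mathbb EZ^2\le K^2$. Suppose that for some $\rho\in(0,1)$ and all $A$,*
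$$\big|\mathbb E[Z\mathbf 1\{A\subseteq M\}]-\mathbf 1\{A=\varnothing\}\big|\le s_{|A|},\qquad \mathbb E[|Z|\mathbf 1\{A\subseteq M\}]\le K\rho^{|A|}.$$
*Let $L=\lceil\log T/(2\log(1/\rho))\rceil$. Then*
$$\mathbb EU\le2\sum_{r=0}^Ls_r+CK(\log T)^{3/2}(\log n)^{1/2}\sqrt{c/T}.$$

*Proof.* Take $w_t=Z_t/T$, so that $\mathbb E\|w\|_2\le K/\sqrt T$. Let $E$ be the largest absolute deviation of a sample mean from its expectation, over the functions $Z\mathbf 1\{A\subseteq M\}$ and $|Z|\mathbf 1\{A\subseteq M\}$ with $|A|\le L$. There are at most $2(n+1)^L$ such functions, each bounded by $|Z|$. Symmetrization and the sub-Gaussian maximal inequality give
$$\mathbb E[E]\le CK\sqrt{L\log n/T}.$$

Fix a list. Purchases beyond position $L$ occur only when $A_L\subseteq M_t$, and there is at most one per period. These positions therefore contribute at most $\sum_t|w_t|\mathbf 1\{A_L\subseteq M_t\}\le K\rho^L+E$ to the sum below. Thus
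$$\sum_r|\beta_w(A_{r-1})-\beta_w(A_r)|\le2\sum_{r=0}^Ls_r+(2L+1)E+K\rho^L. \tag{8}$$
The right side bounds $\operatorname{Bias}(w)$. Since $\rho^L\le T^{-1/2}$, the claim follows. ∎

### A.4. Two Lemmas on Analytic Functions

The map $z\mapsto(1+z)/(1-z)$ sends the disk to the right half-plane and the slit to $[\alpha,\gamma]$. The Schwarz–Christoffel map $\Phi$ sends the first quadrant onto a rectangle. The imaginary axis goes to the side $\operatorname{Re}\Phi=0$, and $[\alpha,\gamma]$ goes to the opposite side $\operatorname{Re}\Phi=\Phi(\alpha)$. Reflecting across the real axis gives
$$u(z)=\operatorname{Re}\Phi\Big(\frac{1+z}{1-z}\Big)\Big/\Phi(\alpha).$$
This proves (4). It also shows that $u$ is locally Lipschitz in $(z,a,b)$ for real $z\notin[a,b]$.

By the Riesz decomposition (Ransford 1995), $u$ is a Green potential:
$$u(z)=\int_a^bg(z,t)\,d\xi(t),\qquad g(z,t)=\log\Big|\frac{1-tz}{z-t}\Big|.$$
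The density of $\xi$ is $1/\pi$ times the absolute normal derivative of $u$ on the slit, where $\pi$ here is the usual constant. By the formula for $u$, it is at most $C/\sqrt{(t-a)(b-t)}$.

Write $\|f\|_\infty$ for the supremum over the unit disk.

**Lemma 3.** *Let the law $\pi$ have a density bounded below on $[a,b]$. Let $z\in[0,1)\setminus[a,b]$ and $0<u\le u(z)$. Every bounded analytic $f$ on the disk satisfies*
$$|f(z)|\le C\Big(\int_a^b|f|\,d\pi\Big)^{u}\|f\|_\infty^{1-u}. \tag{9}$$
*For each $s\in(0,1]$ there is a real function $W_s$, vanishing off $[a,b]$, such that*
$$|W_s|\le Cs^{1-1/u},\qquad\Big|f(z)-\int W_sf\,d\pi\Big|\le Cs\|f\|_\infty \tag{10}$$
*for all such $f$ with real coefficients.*

*Proof.* Since $\int_a^b|f|\,d\pi\le\|f\|_\infty$, it suffices to prove (9) for $u=u(z)$. Let $u\nu$ be the part of the harmonic measure at $z$ that lies on the slit, so that $\nu$ is a probability measure. Because $\log|f|$ is subharmonic,
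$$\log|f(z)|\le(1-u)\log\|f\|_\infty+u\int\log|f|\,d\nu .$$

By domain monotonicity, $u\nu$ is at most the harmonic measure at $z$ of the Riemann sphere minus $[a,b]$. That measure is a Möbius image of the arcsine law, so its density is at most $C/\sqrt{(t-a)(b-t)}$. Hence $\nu$ has a density in $L^{4/3}$. By Jensen's and Hölder's inequalities,
$$\int\log|f|\,d\nu\le4\log\int|f|^{1/4}d\nu\le\log\Big(C\int_a^b|f|\,dt\Big).$$
This gives (9).

By the weighted arithmetic–geometric mean inequality, (9) implies
$$|f(z)|\le Cs^{1-1/u}\int_a^b|f|\,d\pi+Cs\|f\|_\infty .$$
Let $H$ be the real space of bounded analytic functions with real coefficients. Apply the Hahn–Banach theorem to the diagonal of $L^1([a,b],\pi)\oplus H$. It writes $f\mapsto f(z)$ as a sum of two functionals, each bounded by one of the two terms above. The first is integration against a bounded function $W_s$. ∎

We also need a bound on $\|\cdot\|_W$. Let $\mathcal B(z)=\prod_{i=1}^k\frac{t_i-z}{1-t_iz}$ with $k\ge1$ and $t_i\in[0,b]$. On the unit circle, $|\mathcal B|=1$ and $|\mathcal B'|\le k(1+b)/(1-b)$. Cauchy–Schwarz and Parseval's identity give
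$$1\le\|\mathcal B\|_W\le1+2\sup_{|z|=1}|\mathcal B'|\le Ck. \tag{11}$$

**Lemma 4.** *For each $\delta\in(0,1]$ there is a real power series $f$ with $\|f\|_W\le1$, $|f|\le\delta$ on $[a,b]$, and*
$$|f(z)|\ge\frac{\delta^{u(z)}}{C\log^5(e/\delta)}\qquad\text{for all }z\in[0,1)\setminus[a,b].$$
*The constant is locally uniform in $(a,b)$.*

*Proof.* Split $[a,b]$ into $k\ge2$ consecutive intervals $I_1,\dots,I_k$ of equal $\xi$-mass $1/N$. Let $\mathcal B$ have its zeros at the $k-1$ interior division points $t_i$. Then $-\log|\mathcal B(z)|=\sum_ig(z,t_i)$. For real $z$, the function $g(z,\cdot)$ increases to the left of $z$ and decreases to its right.

Suppose $z\in I_l$. Compare each other interval with its endpoint nearest to $z$. These endpoints are exactly the points $t_i$, so
$$\sum_ig(z,t_i)\ge N\int_{[a,b]\setminus I_l}g(z,t)\,d\xi(t)=N-N\int_{I_l}g(z,t)\,d\xi(t).$$
By Jensen's inequality and the density bound on $\xi$,
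$$N\int_{I_l}g\,d\xi\le4\log\Big(N\int(2/|z-t|)^{1/4}d\xi(t)\Big)\le4\log(CN).$$
Hence $|\mathcal B|\le CN^4e^{-N}$ on $[a,b]$.

Suppose instead that $z\notin[a,b]$. Compare each $t_i$ with the adjacent interval on the side of $z$. This gives $\sum_ig(z,t_i)\le Nu(z)$, so $|\mathcal B(z)|\ge e^{-Nu(z)}$.

Choose the least $k\ge2$ with $CN^4e^{-N}\le\delta$. Then $k$ and $N$ are at most $C\log(e/\delta)$, and $e^{-N}\ge\delta/(C\log^4(e/\delta))$. Take $f=\mathcal B/\|\mathcal B\|_W$ and use (11). ∎

### A.5. Proof of Theorem 2

(i) Apply Lemma 3 with $z=0$, $u=\omega$, and $s=(c/T)^{\omega/2}$. Set $Z_t=W_s(\theta_t)$. Given the level $\theta$, the probability that $A\subseteq M$ is
$$f_A(\theta)=\prod_{i\in A}q_i(\theta).$$
This function is analytic, has real coefficients, is bounded by 1, and satisfies $f_A(0)=\mathbf 1\{A=\varnothing\}$. By the Schwarz lemma, $f_A\le b^{|A|}$ on $[a,b]$.

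By (10), Lemma 2 applies with $s_r=Cs$, $K=Cs^{1-1/\omega}$, and $\rho=b$. Since $K\sqrt{c/T}=Cs$, it bounds $\mathbb EU$ as claimed. Now apply Theorem 1 conditionally on the sets $M_t$.

(ii) In case (a), take $f$ from Lemma 4 with $\delta^2=c/(4T)$. Use (7) with $G=\mathcal N$ and apply Lemma 1.

In case (b), let $G$ be the set of products with $q_i(\theta)=\theta$, and let $\eta^2=\log(16T)/(2|G|)$. By Hoeffding's inequality, $|M_t\cap G|/|G|$ lies in $[a-\eta,b+\eta]$ except with probability $1/(8T)$. The lower bound on $|G|$ makes $\eta\log T$ a small constant at most.

Take $f$ from Lemma 4 for the wider interval, with $\delta^2=c/(8T)$. Since $|f|\le1$ on $[0,1]$,
$$\mathbb E\sum_th_y(M_t)^2\le c/8+1/8\le c/4 .$$
The exponent for the wider interval is at most $\omega+C\eta$, and $\delta^{C\eta}\ge1/C$. Lemma 1 completes the proof. ∎

### A.6. Proof of Theorem 3

*Upper bound.* For complex $z$, define
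$$\Lambda_z(M)=\prod_{i\in M}\frac zq\ \prod_{i\notin M}\frac{1-q_iz/q}{1-q_i}.$$
The factor for product $i$ has mean 1 and variance $q_i|z-q|^2/(q^2(1-q_i))$. By independence,
$$\mathbb E[\Lambda_z\mathbf 1\{A\subseteq M\}]=z^{|A|}\prod_{i\in A}\frac{q_i}q,\qquad\mathbb E|\Lambda_z|^2\le\exp\frac{n|z-q|^2}{q(1-q)}. \tag{12}$$

Substitute $z(\zeta)=(q-\zeta)/(1-q\zeta)$. Then $z(q)=0$, and $|z(\zeta)-q|\le2|\zeta|$ for $|\zeta|\le1$. Expand $\Lambda_{z(\zeta)}=\sum_l\Lambda^{(l)}\zeta^l$. For an integer $k$ with $2/(1-q)\le k\le n$, set
$$Z=\sum_{l\le k}\Lambda^{(l)}q^l .$$
Cauchy's formula on the circle $|\zeta|=\sqrt{k/n}$, together with (12), gives $\|\Lambda^{(l)}\|_{L^2}\le e^{Ck}(n/k)^{l/2}$. Hence $\mathbb EZ^2\le K^2:=(Cn/k)^k$. By Cauchy–Schwarz, the second hypothesis of Lemma 2 holds with $\rho=\sqrt q$.

For $|A|=r$, write $z(\zeta)^r=\sum_le_l\zeta^l$. We have $\sum_le_lq^l=\mathbf 1\{r=0\}$. By (12), the first hypothesis of Lemma 2 therefore holds with $s_r=\sum_{l>k}|e_l|q^l$.

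On the circle $|\zeta|=1-1/k$, whose radius is at least $(1+q)/2$, we have $|z(\zeta)|\le1-(1-q)/(2k)$. Cauchy's estimate gives
$$s_r\le Cq^k\Big(1-\frac{1-q}{2k}\Big)^r,\qquad\text{so}\qquad\sum_rs_r\le Ckq^k .$$

Take $k=\lceil D+2\log D/\log(1/q)\rceil$ and $T=\lceil K^2n^5\varepsilon^{-2}\rceil$. Then $kq^k\le C\varepsilon/D$ and $\log T\le Cn$. Both terms in Lemma 2 are $o(\varepsilon)$. Finally,
$$\log T=k\log(Cn/k)+O(D+\log n)=(1+o(1))D\log(n/D),$$
because $D$ and $\log n$ are both $o(D\log(n/D))$.

*Lower bound.* Let $G=\{i:q_i=q\}$. Let $\mathcal B(z)=((q-z)/(1-qz))^k$ and $f=\mathcal B/\|\mathcal B\|_W$. By (11), $f(0)\ge q^k/(Ck)$. On $[0,1]$ we have $|f(z)|\le|z-q|^k/(1-q)^k$. Integrating Hoeffding's inequality gives
$$\mathbb E\,f\big(|M\cap G|/|G|\big)^2\le\frac{2\,k!}{(1-q)^{2k}(2|G|)^k}\le(Ck/n)^k .$$
By (7) and Lemma 1,
$$\mathcal R_c\ge\frac{q^k}{Ck}\qquad\text{whenever}\qquad T\le\frac14\Big(\frac n{Ck}\Big)^k .$$
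For $k=\lfloor D-2\log D/\log(1/q)\rfloor$, the bound on $\mathcal R_c$ eventually exceeds $\varepsilon$. This gives the lower bound on $T^*$. Any fixed integer $k>\kappa$ gives the last claim. ∎

### A.7. Proof of Proposition 1

Condition on the sizes $|M_t|$. The sets $M_t$ are then independent and uniform, so any type buys its $r$th product in period $t$ with probability $\psi_r(|M_t|)$. As in A.2, the objective (3) bounds the conditional expected error.

In A.5 and A.6, the variable $Z_t$ is conditionally independent of $M_t$ given $|M_t|$. Let $w_t=Z_t/T$, and let $\bar w_t$ be its conditional mean given the sizes. For the list $(1,\dots,n)$, the $r$th term inside the absolute value in (3), evaluated at $\bar w$, is the conditional mean of $\beta_w(A_{r-1})-\beta_w(A_r)$.

By Jensen's inequality, the expected minimum of (3) is at most the expectation of the left side of (8) plus $\sqrt c\,\mathbb E\|w\|_2$. The proof of Lemma 2 bounds exactly this quantity. ∎

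### A.8. Proof of Proposition 2

Let $L\ge1$ be the least integer with $\max\{b,z\}^L\le\delta^2$. Truncate all lists after position $L$. At level $\theta$, this changes the expected $\ell_1$ distance between sales probabilities by at most $\theta^L$ for each market. It changes the squared Hellinger distance of a market from its original by no more than that. We may therefore assume that lists have length at most $L$ and that the hypothesis holds with $9\delta^2$, counting only levels in $[a,b]$.

Let $\mu_j(x)$ be the probability that $j$ is on the list. Then
$$\sum_j\mu_j(x)\le L,\qquad P_x(j\mid M)\le\mu_j(x),$$
and
$$P_x(j\mid M)=\sum_{A\subseteq M}y_{j,A}(x),\qquad\sum_A|y_{j,A}(x)|\le2\mu_j(x), \tag{13}$$
where only sets with $|A|\le L$ appear. This follows from the first sentence of A.2.

Put $\mu_j=\mu_j(x)+\mu_j(x')$ and $y=y(x)-y(x')$. Let $\Delta_j=P_x(j\mid\cdot)-P_{x'}(j\mid\cdot)$. Omitting products with $\mu_j=0$, define
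$$F(\theta)=\sum_j\frac1{\mu_j}\sum_{A,A'}y_{j,A}\,y_{j,A'}\prod_{i\in A\cup A'}q_i(\theta).$$
This function is analytic, and $\|F\|_\infty\le4\sum_j\mu_j\le8L$. At a real level $\theta$ it equals $\mathbb E_\theta\sum_j\Delta_j^2/\mu_j$.

Since $\Delta_j^2\le2\mu_j(\sqrt{P_x}-\sqrt{P_{x'}})^2$, we have $\int_a^bF\,d\pi\le18\delta^2$. By (9), $F(z)\le CL\delta^{2u(z)}$. Cauchy–Schwarz now gives
$$\mathbb E_z\sum_j|\Delta_j|\le\sqrt{2LF(z)}\le CL\delta^{u(z)}.$$

For sharpness, take $f$ from Lemma 4 with $\delta/2$ in place of $\delta$. Use (7) with $G=\mathcal N$, and take the two markets of Lemma 1 with $c=m=1$. By (6), their expected squared Hellinger distance is at most $2\,\mathbb Ef(|M|/n)^2$. This tends to $2\int f^2d\pi\le\delta^2/2$ as $n\to\infty$. By (5), their distance at level $z$ tends to $(1-z)|f(z)|/2$. ∎

### A.9. Proof of Theorem 4

(i) Let $r=\lceil\kappa\rceil$ and $m=\lceil2\sqrt{T/n}\rceil$. For large $n$ we can choose $m$ distinct sets $B$ of size $r$. Apply Lemma 1 with $c=n$ to the functions
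$$h_B(M)=\frac1{m2^r}\prod_{i\in B}\big(\mathbf 1\{i\in M\}-z\big).$$
Each has coefficient norm at most $1/m$, so its hypotheses hold.

Given an estimator, let $\hat\tau_j$ be the sign vector whose function (5) is nearest to $\hat P(j\mid\cdot)$ in $L^1$ at level $z$. This replacement at most doubles the error. Let $H_j$ be the number of wrong signs in $\hat\tau_j$. Lemma 1 gives $\mathbb EH_j\ge m/4$.

Conditionally on $j\notin M$, the functions $h_B$ are orthogonal at level $z$. They have degree at most $r$ and $L^2$ norm at least $1/(Cm)$. For polynomials of degree at most $r$ in independent Bernoulli($z$) variables, $\|p\|_2\le C\|p\|_1$, with $C$ depending only on $r$ and $z$ (O'Donnell 2014, Chapter 10). The error for product $j$ is therefore at least
$$\frac{\sqrt{H_j}}{Cnm}\ge\frac{H_j}{Cnm^{3/2}}.$$
Taking expectations and summing over $j$ gives $1/(C\sqrt m)$, as claimed.

(ii) Use the construction for Theorem 2(ii)(b), with $c=n$ and $G=\mathcal N$. Rounding each $\hat P(j\mid\cdot)$ to the nearer of its two candidates gives
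$$\mathcal Q(z)\ge\tfrac1{16}\,\mathbb E_z\big[(1-|M|/n)\,|f(|M|/n)|\big].$$
With probability at least $3/4$, the fraction $|M|/n$ is within $n^{-1/2}$ of $z$. On that event, Lemma 4 and the Lipschitz property of $u$ give
$$|f(|M|/n)|\ge\frac{\delta^{u(z)+C\eta+C/\sqrt n}}{C\log^5T},\qquad\delta^2=\frac n{8T}.$$
The extra terms in the exponent cost only a constant factor.

(iii) *Truncation.* Choose $L\le C\log n$ with $\max\{b,z\}^L\le T^{-2}$. Truncating lists after position $L$ changes the data with probability at most $1/T$. It changes the loss by at most $T^{-2}$. We may thus assume that lists have length at most $L$, and we use (13).

*Expansion.* For $|B|\le L$, define the polynomial
$$G^x_{j,B}(\theta)=\sum_{A\supseteq B}y_{j,A}(x)\,\theta^{|A|-|B|}.$$
At every level $\theta$ we have the orthogonal expansion
$$P_x(j\mid M)=\sum_BG^x_{j,B}(\theta)\prod_{i\in B}\big(\mathbf 1\{i\in M\}-\theta\big). \tag{14}$$
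Let $\chi_{B,\theta}(M)=\prod_{i\in B}(\mathbf 1\{i\in M\}-\theta)/(\theta(1-\theta))$. Then $G^x_{j,B}(\theta)=\mathbb E_\theta[P_x(j\mid M)\chi_{B,\theta}]$. Also $\mathbb E_\theta\chi_{B,\theta}^2\le v^{-|B|}$ for $\theta\in[a,b]$.

*The estimator.* Apply Lemma 3 in the disk of radius $R$, with $u=1/2$. For each dyadic $s\in[1/T,1]$ it gives $W_s$ with $|W_s|\le C/s$. The statistic
$$\mathbf 1\{j_t=j\}\;\mathbb E\big[W_s(\theta_t)\chi_{B,\theta_t}(M_t)\,\big|\,M_t\big]$$
is observable. Its mean is $\int W_sG^x_{j,B}\,d\pi$, and its second moment is at most $C\mu_j(x)s^{-2}v^{-|B|}$.

The median-of-means estimator has error at most $C\sqrt{\operatorname{Var}\cdot\log(1/p)/T}$ with probability $1-p$, when $T\ge C\log(1/p)$ (Lugosi and Mendelson 2019). There are at most $e^{C\log^2n}$ triples $(j,B,s)$. Hence, with probability at least $1-1/T$, all of these means are estimated to within
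$$C(\log n)\,s^{-1}v^{-|B|/2}\sqrt{\mu_j(x)/T}.$$
Output any market $\hat x$, with lists of length at most $L$, whose own means and own values $\mu_j(\hat x)$ satisfy all these inequalities. If there is none, output any market. On the good event the true market qualifies. The bad event contributes at most $2/T$ to the expected loss.

*Its error.* On the good event, let $y$, $G_{j,B}$, and $\Delta_j$ denote differences between $\hat x$ and $x$. Let $\mu_j=\mu_j(x)+\mu_j(\hat x)$, and put
$$\eta_{j,B}=C(\log n)\,v^{-|B|/2}\sqrt{\mu_j/T},\qquad\Gamma_{j,B}=\sum_{A\supseteq B}|y_{j,A}|R^{|A|-|B|}.$$
We have $|G_{j,B}|\le\Gamma_{j,B}\le2\mu_j$ on the disk of radius $R$. By (10), for every $s$ in the grid,
$$|G_{j,B}(z)|\le\eta_{j,B}/s+Cs\,\Gamma_{j,B}.$$

If $\eta_{j,B}\le\Gamma_{j,B}$, choose $s$ within a factor 2 of $\sqrt{\eta_{j,B}/\Gamma_{j,B}}$. This is possible because that ratio is at least $T^{-1/2}$ when $\Gamma_{j,B}>0$. Otherwise use $|G_{j,B}(z)|\le\Gamma_{j,B}$. In both cases,
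$$G_{j,B}(z)^2\le C\eta_{j,B}\Gamma_{j,B}.$$

Now use (14) at level $z$, and recall that $z(1-z)/\sqrt v=1-R$:
$$\mathbb E_z\Delta_j^2=\sum_B\big(z(1-z)\big)^{|B|}G_{j,B}(z)^2\le C(\log n)\sqrt{\frac{\mu_j}T}\sum_B(1-R)^{|B|}\Gamma_{j,B}.$$
By the binomial theorem, the last sum equals $\sum_A|y_{j,A}|\le2\mu_j$. Therefore
$$\mathbb E_z|\Delta_j|\le C(\log n)^{1/2}\mu_j^{3/4}T^{-1/4}.$$
Hölder's inequality gives $\sum_j\mu_j^{3/4}\le n^{1/4}(2L)^{3/4}$, which completes the proof. ∎
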